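# Anonymous Frequent Callers on Support Hotlines: Minimax Rates and the Precision Gained from Marks with Zero Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A few people often place most of the calls to a support hotline, and anonymous records do not show which calls are theirs. The Joint Marked Dynamic Factor Model (JM-DFM) of Zhang and Ouyang (2026) treats calls as independent, and its $m$-smooth latent state can be recovered at nearly the rate $n^{-2m/(2m+1)}$. We determine what is possible when every call follows that model, but calls by one person are dependent and calling frequencies have tail index $\alpha\in(1,2)$. We assume finite-valued marks, at least two within-day factors, known loadings and tail bound, and the same average content distribution for all callers.

With $\beta=2-2/\alpha$, the minimax squared error is of order $n^{-2m\beta/(2m+\beta)}$. A mark with zero loadings can improve this rate polynomially if it stays fixed across a person's calls. When it is uniform on $B$ values and independent of calling behavior, the rate becomes
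$$n^{-2m/(2m+1)}+(n^\beta B^{1-\beta})^{-2m/(2m+\beta)}.$$
We also obtain the rate for an independent mark with any known distribution. When a uniform mark may be associated with calling behavior, a different sharp rate holds, with no gain in order until $B$ exceeds $n^{m\beta/(2m+\beta)}$. Under a nondegeneracy condition, we give matching bounds for unassessed demand as well.

## 1 Introduction

Hotline records are used to follow changes in the concerns of people seeking help. These records can be dominated by a small group. In one study of an Australian crisis line, about 3% of callers made about 60% of the calls (Spittal et al., 2015). An apparent shift in call content may therefore reflect the circumstances of a few individuals. When callers are anonymous, the analyst cannot correct for this by counting each person once.

Zhang and Ouyang (2026) introduced the JM-DFM for anonymous records in which only some calls are assessed. Their Theorem 1 bounds the squared error of the estimated latent state by $O_p\{(\log n/n)^{2m/(2m+1)}\}$. Their Theorem 2 shows, with loadings held fixed, that marks which load on the state reduce its first-order variance. Both results take call contents to be independent. We ask how far they extend to repeat callers, and how large the gain from marks can then be.

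Methods for clustered data address dependence when cluster membership is available. Marginal rate models leave the dependence within a subject unspecified (Lin et al., 2000). Inverse-size weights limit the influence of large clusters (Williamson et al., 2003). Chiang, Sasaki and Wang (2023) show that power-law cluster sizes invalidate conventional inference and that reweighting by size restores it. Shimizu (2024) studies nonparametric regression with growing clusters, under conditions that preserve the usual rate. However, reweighting by size needs the identities that anonymous records omit.

Other work concerns incomplete identity information. Johndrow et al. (2018) study limits on linking records. In streaming algorithms, random hashing confines the largest items to a few buckets (Charikar et al., 2004), and our estimators borrow that idea. The exponent $2-2/\alpha$ is familiar from heavy-tailed mean estimation (Devroye et al., 2016). We are not aware of minimax results for the range between full anonymity and full linkage.

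We study this range by adding a *profile*, a mark that is constant across one person's calls and unrelated to their content. There are three contributions. First, for a profile independent of calling behavior, we find the minimax rate for every known profile distribution, with no logarithmic gap. Second, we find the sharp rate for a uniform profile that may be associated with calling behavior. Its lower bound uses a new multiscale construction, which hides a shift shared by all callers in a few profile values. Third, we show that the same effective sample sizes govern unassessed demand. The assumptions summarized in the abstract apply throughout.

Section 2 states the questions, Section 3 gives the model and estimators, and Section 4 presents the results. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Setting and Scientific Questions

The time of every call is logged, while content and profile are seen only for some calls. A profile could be a stable personal characteristic or a short random token assigned to each telephone number. Many people may share its value. We consider three questions.

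- **Q1.** *Temporal structure.* How accurately can any method recover the latent state when some anonymous callers call very often?
- **Q2.** *Value of a stable mark.* How much does a profile help, and does it matter whether it is related to calling behavior?
- **Q3.** *Unassessed demand.* How accurately can one estimate the volume of unassessed calls in a risk category?

## 3 The JM-DFM with Repeat Callers

### 3.1 Model Setup

Time runs over $[0,\tau]$, where $\tau$ is a whole number of days, and $u(t)=t\bmod 1$. The latent state $Z(t)=(G(t),H\{u(t)\})$ has a long-term part in $\mathbb R^{r_d}$ and a within-day part in $\mathbb R^{r_h}$. Calls arrive with intensity $n\lambda_Z(t)$, where
$$\log\lambda_Z=\nu_0+\gamma_d^\top G+\gamma_h^\top H .$$
The content $Y$ of a call consists of its issue label and marks. It has probability function $f\{y\mid Z(t)\}$, under which the label probabilities are
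$$q(t)=\operatorname{softmax}\big[\mu_0+A_dG(t)+A_hH\{u(t)\}\big].$$
We write $\|Z\|^2=\tau^{-1}\int_0^\tau|Z(t)|^2dt$.

### 3.2 Caller Population and Observed Data

A population is a finite set of independent callers. Caller $c$ has three independent components:

- a Poisson process of call times with intensity $\lambda_c(t)$ and total mean $\Lambda_c$;
- a profile $V_c\in\{1,\dots,B\}$ with distribution $p^c$;
- a random effect $\xi_c$.

Given these, the caller's contents are independent with probability functions $f_c(y\mid t,\xi_c)$.

Fix $\alpha\in(1,2)$, $M\ge1$ and a known distribution $p=(p_1,\dots,p_B)$. The general class $\mathcal P_{\rm gen}$ consists of the states and populations for which, for all $t,v,y,c$ and $\ell>0$,
$$\sum_c\lambda_c(t)p^c_v=n\lambda_Z(t)p_v,\qquad E f_c(y\mid t,\xi_c)=f\{y\mid Z(t)\},\tag{1}$$
$$\sum_c\lambda_c(t)1\{\Lambda_c>\ell\}\le M\ell^{1-\alpha}\,n\lambda_Z(t).\tag{2}$$
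The independent class $\mathcal P_{\rm ind}$ also requires $p^c=p$ for every caller. The case $B=1$ means that there is no profile.

By (1), the call times form exactly the Poisson process of the JM-DFM, and each call has its content distribution. The profile is an extra mark with zero loadings and no dependence on the issue label. Condition (2) bounds the share of traffic from people expected to call more than $\ell$ times.

Assessment and recording are independent across calls and follow a fixed law that depends only on time. A call at $t$ is assessed with probability $\pi_R(t)$. It is *usable* if its label and profile are recorded, which has probability $\pi(t)$. Caller identities are never recorded.

### 3.3 Estimation

Put $\beta=2-2/\alpha$, so that $\alpha-1<\beta<1$. Define the effective sample sizes
$$\Phi_p(N)=\sum_{v}\min\{Np_v,(Np_v)^\beta\},\qquad \Psi_B(N)=\max\big\{N^\beta,\ \min(N,\,N^{\alpha-1}B^{2-\alpha})\big\}.$$

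Divide $[0,\tau]$ into $K$ equal intervals and let $N=n/K$. In one interval $I$, let $N_v$ count the usable calls with profile $v$, and let $N_+=\sum_vN_v$. Set $x_v=Np_v$, $\bar x_v=\max(x_v,1)$ and $\chi(s)=\min\{1,(2-s)_+\}$. For a large constant $C_1$, the weights for the two classes are
$$w_v^{\rm ind}=\frac{N\bar x_v^{\beta-1}}{\Phi_p(N)}\,\chi\!\left(\frac{N_v-p_vN_+}{C_1\bar x_v^{1/\alpha}}\right),\qquad w_v^{\rm gen}=\chi\!\left(\frac{N_v}{C_1\bar x_v}\right).\tag{3}$$
Both discard profile values with too many calls. The first reacts to a much smaller excess.

Let $m$ be the smoothness of the state. Put $b(t)=m^{-1/2}(1,s,\dots,s^{m-1})^\top$, where $s\in[0,1]$ is the relative position of $t$ in $I$. Regress the label indicators of the usable calls on $b$, giving each call the weight of its profile. If the weighted Gram matrix $\Gamma(w)$ has an eigenvalue below $\epsilon_1N$, for a small constant $\epsilon_1$, use unit weights instead. Clip the fitted probabilities to $[q_0,1]$, where $q_0>0$ is a lower bound for the true ones. This gives $\widehat q$.

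Finally, center the coordinates of $\log\widehat q-\mu_0$. Project the result in $L^2$ onto the functions $A_dG+A_hH$ that satisfy the centering and orthogonality constraints of Assumption 1, and read off $\widehat Z$. In the general class, if $\Psi_B(N)=N^\beta$, ignore the profile and use unit weights.

## 4 Theoretical Results

### 4.1 Minimax Rates for the Latent State

**Assumption 1.** For an integer $m\ge1$, the functions $G$ and $H$ have continuous derivatives of orders $0,\dots,m$ bounded by a constant $M_0>0$. The function $H$ is periodic with mean zero. Each coordinate of $G$ is orthogonal to the baseline functions and to all mean-zero functions of period one.

These are the smoothness and temporal separation requirements of the JM-DFM.

**Assumption 2.** The baseline $\nu_0$ is bounded. It and all finite-dimensional parameters are fixed and known. The matrices $A_d,A_h$ have full column rank and zero column sums, and $r_h\ge2$. Content takes finitely many values, and $f(y\mid z)$ is positive and continuously differentiable in $z$.

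Assumption 2 covers binary, ordinal and nominal marks. The condition $r_h\ge2$ leaves a direction of the state that call volume does not reveal. The model fitted by Zhang and Ouyang has $r_h=2$.

**Assumption 3.** $\inf_t\pi(t)>0$.

Let $R^Z_{\rm ind}=\inf_{\widehat Z}\sup_{\mathcal P_{\rm ind}}E\|\widehat Z-Z\|^2$, with states restricted by Assumption 1, and define $R^Z_{\rm gen}$ likewise. Both $B$ and $p$ may vary with $n$. The relations $\asymp$ and $\lesssim$ hold for large $n$, with constants that do not depend on $n$, $B$ or $p$.

**Theorem 1 (Independent profile).** *Under Assumptions 1–3, for every $p$,*
$$R^Z_{\rm ind}\asymp K_n^{-2m},\qquad\text{where } K_n^{2m}=\Phi_p(n/K_n).$$

**Theorem 2 (Profile associated with calling behavior).** *Under Assumptions 1–3, for uniform $p$,*
$$R^Z_{\rm gen}\asymp K_n^{-2m},\qquad\text{where } K_n^{2m}=\Psi_B(n/K_n).$$

The estimators of Section 3.3 attain these rates with $K=\lceil K_n\rceil$.

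For $B=1$, both rates equal $n^{-2m\beta/(2m+\beta)}$. Thus no estimator that ignores the profile can retain the rate of Zhang and Ouyang, even though their model is correct for each call. The lower bound in Theorem 1 persists if every caller's intensity and profile are disclosed and only the attribution of calls is hidden.

### 4.2 Precision Gained from Stable Marks

Write $r_s(B)=(n^sB^{1-s})^{-2m/(2m+s)}$. Solving the two balance equations gives the following rates.

**Corollary 1.** *Under Assumptions 1–3, for uniform $p$,*
$$R^Z_{\rm ind}\asymp n^{-2m/(2m+1)}+r_\beta(B),\qquad R^Z_{\rm gen}\asymp n^{-2m/(2m+1)}+\min\{r_\beta(1),\,r_{\alpha-1}(B)\}.$$

The profile contributes nothing to the state information of the JM-DFM likelihood, yet it changes the rate. An independent profile helps as soon as $B\to\infty$. In the general class there is no gain in order while $B\lesssim n^{m\beta/(2m+\beta)}$. In both classes, the rate $n^{-2m/(2m+1)}$ returns exactly when $B\gtrsim n^{2m/(2m+1)}$.

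For example, take $m=2$, $\alpha=3/2$ and $B\asymp n^a$ with $0\le a\le4/5$. The risk is of order $n^{-(4+2a)/7}$ in the independent class and $n^{-\max\{4/7,\ 4(1+a)/9\}}$ in the general class.

Theorem 1 also covers a profile formed from many small marks.

**Corollary 2.** *Under Assumptions 1–3, let $p=\rho^{\otimes Q}$, where $\rho$ is a fixed positive distribution on a finite set and $Q=\lfloor a\log n\rfloor$ with $a>0$. Then $R^Z_{\rm ind}=n^{-2m\zeta+o(1)}$, where*
$$\zeta=\min_{\beta\le s\le1}\frac{s+a\log\sum_j\rho_j^s}{2m+s}.$$
*Moreover, $\zeta=1/(2m+1)$ if and only if $a\operatorname{Ent}(\rho)\ge2m/(2m+1)$, where $\operatorname{Ent}$ is Shannon entropy.*

Logarithmically many independent stable marks with zero loadings can therefore restore the exponent.

### 4.3 Unassessed Demand

Let $\mathcal R$ be a set of content values, such as those involving suicidal ideation. Put $h(z)=\sum_{y\in\mathcal R}f(y\mid z)$. The expected number of unassessed calls in $\mathcal R$, divided by $n$, is
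$$U=\int_0^\tau\lambda_Z(t)\{1-\pi_R(t)\}\,h\{Z(t)\}\,dt .$$
Let $R^U_{\rm ind}$ and $R^U_{\rm gen}$ be its minimax mean squared errors.

**Assumption 4.** Usable records show whether $Y\in\mathcal R$. For some unit vector $e$ with $\gamma_h^\top e=0$, the derivative of $h$ at zero in direction $(0,e)$ is nonzero. The function $u\mapsto\sum_{d=0}^{\tau-1}\exp\{\nu_0(d+u)\}\{1-\pi_R(d+u)\}$ is not almost everywhere constant on $[0,1)$.

The last two conditions make $U$ sensitive to a change in content that leaves call volume unchanged.

**Theorem 3.** *Under Assumptions 1–4, $R^U_{\rm ind}\asymp1/\Phi_p(n)$ for every $p$, and $R^U_{\rm gen}\asymp1/\Psi_B(n)$ for uniform $p$.*

Without a profile, the best root mean squared error is of order $n^{-(1-1/\alpha)}$. With a uniform profile, root-$n$ estimation is possible exactly when $B\gtrsim n$. Unassessed demand thus needs a finer profile than the latent state does.

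## 5 Discussion

A mark can help by separating callers even when it does not measure the state. A random token with about $n^{2m/(2m+1)}$ values restores the usual rate for the state. By (2), the number of callers is at least of order $n$, so each value is shared on average by at least order $n^{1/(2m+1)}$ people. This is not a formal privacy guarantee.

The upper bounds use the known tail bound and profile distribution. They also use the second condition in (1), and do not cover frequent callers whose content differs systematically from that of others. The lower bounds remain valid in such larger classes. We have not treated adaptation to $\alpha$, nonuniform profiles in the general class, or lower bounds with continuous marks. We have not analyzed the confidential hotline records and make no claim about their tail index.

## Supplementary Material

Let $\mathcal N$ denote $\Phi_p$ or $\Psi_B$. It is continuous and increasing, and for $a,N\ge1$,
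$$\mathcal N(aN)\le a\,\mathcal N(N),\qquad N^\beta\le\mathcal N(N)\le N.$$
For $\Phi_p$, the lower bound follows from subadditivity of $\min(x,x^\beta)$. Hence $K_n$ is well defined. With $K=\lceil K_n\rceil$ and $N=n/K$, we have $\mathcal N(N)\asymp K^{2m}$, and $N\to\infty$ uniformly in $p$.

### S1 Upper Bounds

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables $X_c$, and $F_c$ does not depend on $X_c$, then $\operatorname{Var}F\le\sum_cE(F-F_c)^2$.

#### S1.1 Call counts

Fix an interval $I$. Let $\mathcal T$ contain the times, callers and recording patterns of all calls. Let $k_c$ count the usable calls of caller $c$ in $I$. These counts are independent Poisson variables with means $\mu_c\le\Lambda_c$, and
$$\sum_c\mu_c\lesssim N,\qquad\sum_c\mu_c1\{\Lambda_c>\ell\}\lesssim N\ell^{1-\alpha}.\tag{4}$$
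Let $\Gamma_c$ be the sum of $bb^\top$ over those calls. Its entries are at most $k_c$, and $\Gamma(w)=\sum_cw_{V_c}\Gamma_c$.

Put $\mathcal S=\{c:k_c=1\}$. The usable calls of these callers have mean intensity on $I$ equal to
$$n\varrho(t)=\pi(t)\sum_c\exp(-\mu_c)\lambda_c(t)\gtrsim n.\tag{5}$$
Indeed, by (2), callers with $\Lambda_c\le(2M)^{1/(\alpha-1)}$ carry at least half of the intensity at every time.

**Lemma S1.** *There is an event $\mathcal E$, determined by $\mathcal T$ and of probability $1-O(1/N)$, on which $\lambda_{\min}(\sum_{c\in\mathcal S}\Gamma_c)\gtrsim N$, $N_+\lesssim N$, and, for all $\ell\ge1$,*
$$\sum_ck_c1\{k_c>\ell\}\lesssim N\ell^{1-\alpha},\qquad\sum_ck_c\min(k_c,\ell)\lesssim N\ell^{2-\alpha}.\tag{6}$$
*On this event, $\max_ck_c\lesssim N^{1/\alpha}$ and $\sum_ck_c^2\lesssim N^{2-\beta}$.*

*Proof.* By (5), the expectation of $\sum_{\mathcal S}\Gamma_c$ has smallest eigenvalue of order at least $N$. The entries of this sum, and $N_+$, have variance $O(N)$. Chebyshev's inequality gives the first two claims.

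Let $X_c=k_c^21\{k_c>2\mu_c\}$. Then $EX_c\le EX_c^2\lesssim\mu_c$. For $\mu_c\le1$, this follows from $Ek_c^4\le15\mu_c$. For $\mu_c>1$, use $X_c^2\le16(k_c-\mu_c)^6/\mu_c^2$ and $E(k_c-\mu_c)^6\le41\mu_c^3$. Thus $\sum_cX_c\lesssim N$ with probability $1-O(1/N)$. In that case, by (4),
$$\sum_ck_c1\{k_c>\ell\}\le2\sum_c\mu_c1\{\Lambda_c>\ell/2\}+\ell^{-1}\sum_cX_c\lesssim N\ell^{1-\alpha}.$$
Integrating over thresholds from $0$ to $\ell$ gives the second bound in (6). Letting $\ell$ increase to $\max_ck_c$ in the first bound controls the maximum. Taking $\ell=\max_ck_c$ in the second controls $\sum_ck_c^2$. ∎

#### S1.2 Profile weights

Below, $\eta_c$ is any function of caller $c$'s usable call times with $|\eta_c|\le k_c$. The constant $C_1$ is taken sufficiently large.

**Lemma S2.** *In $\mathcal P_{\rm ind}$, let $w=w^{\rm ind}$ and $\Phi=\Phi_p(N)$. Conditionally on $\mathcal T$, on $\mathcal E$:*

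1. *$Ew_{V_c}\le1$ for all $c$, and $Ew_{V_c}\ge1/2$ for $c\in\mathcal S$;*
2. *$E\sum_cw_{V_c}^2k_c^2\lesssim N^2/\Phi$;*
3. *$\operatorname{Var}(\sum_cw_{V_c}\eta_c)\lesssim N^{2+\beta}/\Phi$.*

*Proof.* Put $\ell_v=\bar x_v^{1/\alpha}$ and $a_v=\bar x_v^{\beta-1}=\ell_v^{\alpha-2}$, so that $\sum_va_vx_v=\Phi$. Write $w_v=(N/\Phi)a_v\chi_v$, where $\chi_v$ is the cutoff in (3). Let
$$D_v=N_v-p_vN_+=\sum_ck_c(1\{V_c=v\}-p_v),$$
and let $D_v^{-c}$ omit the term of caller $c$.

Fix $\ell\ge1$. By (6), the terms with counts above $\ell$ have total absolute mean $O(x_v\ell^{1-\alpha})$. The other terms have total variance $O(x_v\ell^{2-\alpha})$. The inequalities of Markov and Chebyshev give
$$P(|D_v^{-c}|>\ell)\lesssim x_v\ell^{-\alpha}.\tag{7}$$

*Part 1.* We have $\sum_vp_v(N/\Phi)a_v=1$, which gives the upper bound. If $c\in\mathcal S$ and $V_c=v$, then $\chi_v=1$ unless $D_v^{-c}>(C_1-1)\ell_v$. By (7), this exception has probability at most $1/2$.

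*Part 2.* Choose $C_2\ge8C_1$ so large that $k_c>C_2\ell_v$ forces $p_v\le1/2$. This is possible because $\max_ck_c\lesssim N^{1/\alpha}$. For such a caller, $V_c=v$ and $\chi_v>0$ imply $D_v^{-c}<-k_c/4$. Therefore (6) and (7) give
$$E\sum_{c:V_c=v}\chi_v^2k_c^2\lesssim x_v\ell_v^{2-\alpha}+p_vx_v\sum_{k_c>\ell_v}k_c^{2-\alpha}\lesssim x_v\ell_v^{2-\alpha}+x_v^2\ell_v^{2-2\alpha}\lesssim\frac{x_v}{a_v}.$$
Multiply by $(N/\Phi)^2a_v^2$ and sum over $v$.

*Part 3.* Let $M_v=\chi_v\sum_{c:V_c=v}\eta_c$. Since $\chi_v>0$ implies $N_v\lesssim\bar x_v$, we always have $|M_v|\lesssim\bar x_v$.

Hold $N_+$ fixed and add caller $c$ to profile value $v$. The cutoff decreases by at most $k_c/\ell_v$, and it changes only if it was positive before. So $M_v$ changes by $O(k_c+\bar x_vk_c/\ell_v)$. Since $\ell_v\le\bar x_v$, the two bounds together show that the change is $O\{\bar x_v\min(1,k_c/\ell_v)\}$.

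Apply Efron–Stein to the profiles, with $F_c$ computed by assigning $c$ to no value. By (6),
$$\operatorname{Var}\sum_va_vM_v\lesssim\sum_vp_va_v^2\bar x_v^2\sum_c\min(1,k_c/\ell_v)^2\lesssim\sum_va_v^2\bar x_vx_v\le N^\beta\Phi .$$
Multiply by $(N/\Phi)^2$. ∎

**Lemma S3.** *In $\mathcal P_{\rm gen}$ with uniform $p$, let $w=w^{\rm gen}$ and $\bar x=\max(N/B,1)$. Given the usable call times of $c$, the mean of $w_{V_c}$ is at least $1/2$ when $k_c=1$. Unconditionally,*
$$E\sum_cw_{V_c}^2k_c^2+\operatorname{Var}\sum_cw_{V_c}\eta_c\lesssim N\bar x^{2-\alpha}.$$

*Proof.* By (1), the other callers contribute $O(\bar x)$ expected calls to each profile value. Markov's inequality gives the first claim.

Next, $w_{V_c}k_c\lesssim\min(k_c,\bar x)$. As in part 3 above, removing caller $c$ changes $\sum_{c'}w_{V_{c'}}\eta_{c'}$ by $O\{\min(k_c,\bar x)\}$. Efron–Stein over callers now bounds both terms by a constant times
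$$E\sum_ck_c\min(k_c,\bar x)=\sum_c\mu_cE\min(k_c+1,\bar x)\le\sum_c\mu_c\{1+\min(\Lambda_c,\bar x)\}\lesssim N\bar x^{2-\alpha}.$$
The last step integrates (4). ∎

#### S1.3 Upper bounds in Theorems 1 and 2

Given $\mathcal T$ and the profiles, the label indicators have mean $q$ and are independent across callers. On $I$, the function $q$ is within $O(K^{-m})$ of a polynomial of degree $m-1$. The conditional mean squared error of the weighted fit at any $t\in I$ is therefore at most a constant times
$$\frac{K^{-2m}\big(\sum_cw_{V_c}k_c\big)^2+\sum_cw_{V_c}^2k_c^2}{\lambda_{\min}\{\Gamma(w)\}^2}.\tag{8}$$

Consider $\mathcal P_{\rm ind}$. The loss is bounded, so the complement of $\mathcal E$ contributes $O(1/N)$. On $\mathcal E$, Lemmas S1 and S2 give, conditionally on $\mathcal T$,
$$\lambda_{\min}\{E\Gamma(w)\}\gtrsim N,\qquad E\Big(\sum_cw_{V_c}k_c\Big)^2\lesssim N^2.$$
When the weights are retained, (8) contributes $O(K^{-2m}+1/\Phi)$.

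Apply part 3 of Lemma S2 to the entries of $\Gamma(w)$. For small $\epsilon_1$, it shows that the weights are rejected with probability $O(N^\beta/\Phi)$. With unit weights, Lemma S1 bounds (8) by $O(K^{-2m}+N^{-\beta})$, whatever the profiles. Rejection therefore also contributes $O(K^{-2m}+1/\Phi)$.

Now consider $\mathcal P_{\rm gen}$. If $\Psi_B(N)=N^\beta$, the bound for unit weights suffices. Otherwise $\Psi_B(N)=N\bar x^{\alpha-2}$. Lemma S3 and (5) give $\lambda_{\min}\{E\Gamma(w)\}\gtrsim N$ and a rejection probability $O\{1/\Psi_B(N)\}$. Since $w\le1$ and $EN_+^2\lesssim N^2$, (8) yields risk $O\{K^{-2m}+1/\Psi_B(N)\}$.

Finally, orthogonality and full rank give $\|A_dG+A_hH\|\gtrsim\|Z\|$ on the space used for projection. The logarithm is Lipschitz on $[q_0,1]$. Hence $\|\widehat Z-Z\|\lesssim\|\widehat q-q\|$. ∎

#### S1.4 Upper bounds in Theorem 3

Take $K=1$ and $N=n$. We calibrate the weights to the times of the unassessed calls, in the spirit of Deville and Särndal (1992).

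Let $\omega=\lambda_Z(1-\pi_R)$, viewed also as a measure. Let $\widehat\omega$ put mass $1/n$ at each unassessed call. For a signed measure $\nu$, define
$$\|\nu\|_*^2=\nu([0,\tau])^2+\int_0^\tau\nu([0,t])^2dt .$$
Then $E\|\widehat\omega-\omega\|_*^2\lesssim1/n$. Integration by parts gives $|\int h(Z)\,d\nu|\lesssim\|\nu\|_*$.

Write $s_i$ and $w_i$ for the time and weight of usable call $i$, and put $\nu_g=\sum_ig_i\delta_{s_i}$. For a large constant $C_3$, minimize $\|\nu_g-\widehat\omega\|_*$ subject to $0\le g_i\le C_3w_i/n$. Call the minimum $d(w)$. Let $\widehat U(w)=\sum_ig_i1\{Y_i\in\mathcal R\}$ at a minimizer, clipped to a fixed interval containing all values of $U$. Given $\mathcal T$ and the profiles, its mean squared error is at most a constant times
$$d(w)^2+\|\widehat\omega-\omega\|_*^2+n^{-2}\sum_cw_{V_c}^2k_c^2.\tag{9}$$

To bound $d$, set $g_i^0=\omega(s_i)/\{n\varrho(s_i)\}$ for calls from $\mathcal S$, and $g_i^0=0$ otherwise. By (5), $g_i^0\lesssim1/n$ and $E\nu_{g^0}=\omega$. Independence across callers gives $E\|\nu_{g^0}-\omega\|_*^2\lesssim1/n$. In particular, $Ed(1)^2\lesssim1/n$ for unit weights.

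*Independent class.* Use $\widehat U(w^{\rm ind})$ if $d(w^{\rm ind})^2\le n^{-\beta}$, and $\widehat U(1)$ otherwise. By (9) and Lemmas S1 and S2, it suffices to show that
$$E\big[\min\{d(w)^2,n^{-\beta}\};\mathcal E\big]\lesssim1/\Phi.\tag{10}$$
Condition on $\mathcal T$, on $\mathcal E$. Let $\bar w$ be the average of $w_{V_c}$ over $\mathcal S$. Since $|\mathcal S|\gtrsim n$, Lemma S2 gives $P(\bar w<1/4)\lesssim n^\beta/\Phi$. That event contributes $O(1/\Phi)$ to (10).

If $\bar w\ge1/4$, the coefficients $g_i=g_i^0w_i/\bar w$ are feasible. The variables $w_{V_c}-\bar w$, $c\in\mathcal S$, are exchangeable and sum to zero. Their cross moments therefore equal $-1/(|\mathcal S|-1)$ times their common second moment. For $|\eta_c|\le1$, it follows that
$$E\Big\{\sum_{c\in\mathcal S}(w_{V_c}-\bar w)\eta_c\Big\}^2\le2E\sum_{c\in\mathcal S}w_{V_c}^2\lesssim n^2/\Phi .$$
Hence $E[\|\nu_g-\nu_{g^0}\|_*^2;\bar w\ge1/4]\lesssim1/\Phi$, which proves (10).

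*General class.* If $\Psi_B(n)=n^\beta$, use $\widehat U(1)$. Otherwise use $\widehat U(w^{\rm gen})$. Put $\bar w_c=E(w_{V_c}\mid k_c=1)\ge1/2$. The coefficients $g_i=g_i^0w_i/\bar w_c$, where $c$ made call $i$, are feasible. Given $k_c=1$, the call time is independent of all counts and profiles, so $E\nu_g=\omega$. Lemma S3 gives $E\|\nu_g-\omega\|_*^2\lesssim1/\Psi_B(n)$. It bounds the expectation of the last term of (9) at the same order. ∎

### S2 Lower Bounds

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation distance is at most $d_H$. The quantity $d_H^2$ is subadditive over products and does not increase under randomization. For Poisson processes with intensities $\lambda$ and $\lambda'$, it is at most $\int(\lambda-\lambda')^2/(\lambda+\lambda')$. Throughout this section we disclose the content and profile of every call.

#### S2.1 Reduction to one window

Choose a unit vector $e$ with $\gamma_h^\top e=0$. Let $\psi\ne0$ be smooth, compactly supported in $(0,1)$ and of integral zero, with derivatives of orders $0,\dots,m$ bounded by one. For signs $\sigma_1,\dots,\sigma_K$, set $G=0$ and
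$$H(u)=\delta\sum_{k=1}^K\sigma_k\,\psi(Ku-k+1)\,e.$$
Assumption 1 holds if $\delta\le M_0K^{-m}$. All these states have the same intensity $\lambda=\exp(\nu_0)$.

Fix the window $W_k=\{t:(k-1)/K\le u(t)<k/K\}$ and write $\sigma=\sigma_k$. In the constructions below, $N$ denotes its expected number of calls, which is of order $n/K$. Let $f_\pm(y\mid t)$ be the content distributions in this window for the two signs.

By Assumption 2, there is a constant $C_0$ such that, with $\kappa=C_0\delta$,
$$\bar f=\tfrac12(f_++f_-),\qquad\dot f=\frac{f_+-f_-}{2\kappa}$$
satisfy $|\dot f|\le\bar f$. Thus $\bar f+\theta\dot f$ is a probability function for $|\theta|\le1$.

Give each window its own callers, with intensities $\lambda_c=(\Lambda_c/N)\,n\lambda\,1_{W_k}$ and $\sum_c\Lambda_c=N$. Caller $c$ has content distribution $\bar f+\theta_c\dot f$, with a random $\theta_c\in[-1,1]$. The content condition in (1) and condition (2) hold if
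$$E\theta_c=\sigma\kappa,\qquad\sum_c\Lambda_c1\{\Lambda_c>\ell\}\le N\ell^{1-\alpha}\quad(\ell\ge1).\tag{11}$$
Given the $\theta_c$, the pooled calls of any group of callers form a Poisson process in time and content. Its intensity is
$$\frac{n\lambda(t)}N\,(S\bar f+T\dot f),\qquad S=\sum\Lambda_c,\quad T=\sum\Lambda_c\theta_c,\tag{12}$$
where the sums run over the group.

#### S2.2 Independent profiles

**Lemma S4.** *There is $\epsilon_0>0$ with the following property. If $N\ge1$ and $\kappa^2\Phi_p(N)\le\epsilon_0$, then there are populations for $\sigma=\pm1$, satisfying (11) with $p^c=p$, whose window records are within total variation distance $1/2$.*

*Proof.* Take $n_0=\lceil C_4N\rceil$ callers with $\Lambda_c$ proportional to $c^{-1/\alpha}$. Since $\sum_{c\le n_0}c^{-1/\alpha}\ge n_0^{1-1/\alpha}$, the inequality $\Lambda_c>\ell$ implies $c<n_0(C_4\ell)^{-\alpha}$. These callers carry a share of at most $\frac{\alpha}{\alpha-1}(C_4\ell)^{1-\alpha}$ of the traffic. The tail bound in (11) follows for large $C_4$.

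Let $\theta_c=\sigma\kappa+\xi_c$, where the $\xi_c$ are independent with density $4\cos^2(2\pi\xi)$ on $[-1/4,1/4]$. The square root of this density is Lipschitz on $\mathbb R$ and compactly supported. A shift by $s$ therefore has squared Hellinger distance $O(s^2)$.

Disclose all the $V_c$. The records of different profile values are then independent. Consider a value $v$ held by at least one caller. Let $S_v$ be its total in (12), and let $c_*$ be the smallest index with that value. Its squared Hellinger distance has two bounds.

- Disclosing every $\xi_c$ and comparing the Poisson intensities gives $O(\kappa^2S_v)$.
- Disclosing every $\xi_c$ except $\xi_{c_*}$ gives $O\{\kappa^2(S_v/\Lambda_{c_*})^2\}$. Indeed, the records depend on the sign only through $T$, and changing the sign shifts $T$ by $2\kappa S_v$.

For $x_v=Np_v\le1$, use the first bound and $ES_v=x_v$.

For $x_v>1$, use the second. Given $c_*=j$,
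$$S_v/\Lambda_j=1+\sum_{c>j}(j/c)^{1/\alpha}1\{V_c=v\}.$$
The summands are independent and lie in $[0,1]$. Their total mean is $O\{(p_vj)^{1/\alpha}x_v^{\beta/2}\}$. The conditional second moment of $S_v/\Lambda_j$ is thus $O\{1+(p_vj)^{2/\alpha}x_v^\beta\}$. Now $P(c_*=j)=p_v(1-p_v)^{j-1}$, and
$$\sum_{j\ge1}p_v(1-p_v)^{j-1}(p_vj)^2\le2.$$
Averaging over $j$ bounds the second moment by $O(x_v^\beta)$.

Summing over $v$ gives $d_H^2\lesssim\kappa^2\Phi_p(N)$. ∎

#### S2.3 Profiles associated with calling behavior

The next construction gives every group of callers the same expected volume, so call counts do not locate frequent callers. Each caller's content has mean shift $\sigma\kappa$. The asymmetry that this creates at one scale is cancelled at the next, and only the largest and rarest scale retains information about $\sigma$.

**Lemma S5.** *Let $p$ be uniform. There is $\epsilon_0>0$ with the following property. If $N\ge1$ and $\kappa^2\Psi_B(N)\le\epsilon_0$, then there are priors for $\sigma=\pm1$ on populations satisfying (1) in the window and (11), under which the window records are within total variation distance $1/2$.*

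*Proof.* Let $B'$ be the least multiple of $B$ with $B'\ge N^{\beta/2}$, and put $x=N/B'$. Since $B'\le2\max(B,N^{\beta/2})$,
$$\min(N,B'x^{\alpha-1})\le2\Psi_B(N).$$
If $x<1$, the left side is $N\ge\Phi_p(N)$, and Lemma S4 applies. Suppose $x\ge1$. The left side is then $B'x^{\alpha-1}$. Also $x^{\alpha-1}\le B'$, by the choice of $B'$. Consequently,
$$\kappa^2B'x^{\alpha-1}\le2\epsilon_0,\qquad\kappa x^{\alpha-1}\le\sqrt{2\epsilon_0}.\tag{13}$$

*Scales.* Put $C_\alpha=2/(1-2^{1-\alpha})$, and let $L$ be the least integer with $2^L\ge8C_\alpha x^{\alpha-1}$. For small $\epsilon_0$, (13) gives $\kappa2^L\le1/32$. Define
$$s_j=2^{j-L}\quad(0\le j\le L),\qquad\varepsilon_j=\frac{2^{-j}}{1-2^{-L}}\quad(1\le j\le L).$$
Let $P_j=\varepsilon_1+\dots+\varepsilon_j$, so that $P_0=0$ and $P_L=1$. Introduce the measures
$$\mathsf S_j=\tfrac12(\delta_{s_j/4}+\delta_{-s_j/4}),\qquad\mathsf D_j=\frac2{s_j}(\delta_{s_j/4}-\delta_{-s_j/4}).$$
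The signed measure $\mathsf D_j$ has mass zero and first moment one. For $1\le j\le L$, set
$$\mathsf Q_j^\sigma=\tfrac12(\mathsf S_{j-1}+\mathsf S_j)+\frac{\sigma\kappa}{\varepsilon_j}\big(P_j\mathsf D_j-P_{j-1}\mathsf D_{j-1}\big).$$
Each of its four atoms has mass within $4\kappa2^L\le1/8$ of $1/4$. Hence $\mathsf Q_j^\sigma$ is a probability distribution, and its mean is $\sigma\kappa$.

The mixture over scales telescopes:
$$\mathsf Q^\sigma=\sum_j\varepsilon_j\mathsf Q_j^\sigma=\tfrac12\sum_j\varepsilon_j(\mathsf S_{j-1}+\mathsf S_j)+\sigma\kappa\,\mathsf D_L .$$
The two mixtures differ only at $\pm1/4$, where their masses are $\varepsilon_L/4\pm2\kappa$. Therefore
$$d_H^2(\mathsf Q^+,\mathsf Q^-)\le64\kappa^2/\varepsilon_L\lesssim\kappa^2x^{\alpha-1}.\tag{14}$$

*Populations.* Form $B'$ groups, each with expected volume $x$, and assign $B'/B$ groups to each profile value. This gives the first condition in (1). The prior chooses a scale for each group independently, with probabilities $\varepsilon_j$.

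A group of scale $j$ contains one distinguished caller with $\Lambda_c=s_jx$ and
$$\theta_c=\sigma\kappa+\frac{F-\sigma\kappa}{s_j},\qquad F\sim\mathsf Q_j^\sigma .$$
Here $F$ is that caller's random effect. We have $E\theta_c=\sigma\kappa$ and $|\theta_c|\le\kappa+1/4+\kappa2^L\le1$. The remaining volume is divided among callers with $\Lambda_c\le1$ and $\theta_c=\sigma\kappa$.

In (12), the group has $S=x$ and $T=xF$, whatever its scale. Under the prior, the variables $F$ are independent with distribution $\mathsf Q^\sigma$. Even with group membership disclosed, (13) and (14) bound the squared Hellinger distance between the records by $O(\epsilon_0)$. Their total variation distance is at most $1/4$ for small $\epsilon_0$.

*Tail condition.* The tail bound in (11) holds whenever $\sum\Lambda_c^\alpha\le N$, where the sum runs over distinguished callers. Under the prior,
$$E\sum\Lambda_c^\alpha=B'x^\alpha\sum_j\varepsilon_js_j^\alpha\le C_\alpha Nx^{\alpha-1}2^{-L}\le N/8 .$$
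The required event depends only on the scales and has probability at least $7/8$. Condition both priors on it. Each law of the records moves by at most $1/8$ in total variation, so their distance is at most $1/2$. ∎

#### S2.4 Lower bounds in Theorems 1–3

For Theorems 1 and 2 we use Assouad's argument (Tsybakov, 2009). Take $K=\lceil K_n\rceil$ and $\delta=\epsilon K^{-m}$. For a small constant $\epsilon$, Lemma S4 or Lemma S5 applies in every window. Draw the signs uniformly and construct the windows independently. Every test of one sign then errs with probability at least $1/4$.

On each window, the two candidate states are at squared distance $4\delta^2K^{-1}\int\psi^2$. Choosing the candidate nearer to an estimator defines a test. Summing over windows shows that the Bayes risk is at least $\frac14\delta^2\int\psi^2\asymp K_n^{-2m}$.

For Theorem 3, take $K=1$ and $\delta=\epsilon\,\mathcal N(n)^{-1/2}$. Use the direction $e$ of Assumption 4. That assumption also allows us to choose $\psi$ with
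$$\int_0^\tau\exp\{\nu_0(t)\}\{1-\pi_R(t)\}\,\psi\{u(t)\}\,dt\ne0.$$
For large $n$, the two values of $U$ differ by an amount of order $\delta$. The records are within total variation distance $1/2$, so the minimax risk is at least of order $\delta^2\asymp1/\mathcal N(n)$. ∎

### S3 Proof of Corollary 2

Group the profile values by their empirical distribution $\nu$. There are polynomially many groups in $Q$. By Stirling's formula, each has $\exp\{Q\operatorname{Ent}(\nu)+O(\log Q)\}$ members. Also, $\log\min(x,x^\beta)=\min_{\beta\le s\le1}s\log x$. Uniformly in $N$, we obtain
$$\log\Phi_p(N)=\max_\nu\min_{\beta\le s\le1}\Big\{Q\operatorname{Ent}(\nu)+s\log N+sQ\sum_j\nu_j\log\rho_j\Big\}+O(\log Q).$$
Extending the maximum to all distributions $\nu$ changes it by $O(\log Q)$. The expression is concave in $\nu$ and linear in $s$, so the maximum and minimum commute. Maximizing over $\nu$ gives $s\log N+Q\log\sum_j\rho_j^s$. Substitution into $K_n^{2m}=\Phi_p(n/K_n)$ yields $\log K_n=\{\zeta+o(1)\}\log n$.

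At $s=1$, the ratio defining $\zeta$ equals $1/(2m+1)$. This is its minimum exactly when
$$\frac{a}{1-s}\log\sum_j\rho_j^s\ge\frac{2m}{2m+1}\qquad\text{for all }s\in[\beta,1).$$
The left side is $a$ times the Rényi entropy of order $s$. It is nonincreasing in $s$ and tends to $a\operatorname{Ent}(\rho)$ as $s\uparrow1$. ∎

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Charikar, M., Chen, K., and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science*, 312, 3–15.

Chiang, H. D., Sasaki, Y., and Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138, revised version.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 376–382.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2695–2725.

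Johndrow, J. E., Lum, K., and Dunson, D. B. (2018). Theoretical limits of microclustering for record linkage. *Biometrika*, 105, 431–446.

Lin, D. Y., Wei, L. J., Yang, I., and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *Journal of the Royal Statistical Society, Series B*, 62, 711–730.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Spittal, M. J., et al. (2015). Frequent callers to crisis helplines: Who are they and why do they call? *Australian and New Zealand Journal of Psychiatry*, 49, 54–64.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Williamson, J. M., Datta, S., and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. *Biometrics*, 59, 36–42.

Zhang, S. and Ouyang, J. (2026). Mental health support hotlines as capacity-limited services: Joint modeling of demand, assessment, and unassessed calls. arXiv:2609.38813.
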